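# Self-Adaptation Separates Convergence in Mean from Almost Sure Convergence in High Dimensions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the scale-invariant $(1,\lambda)$-Evolution Strategy on the sphere, the normalized rates of convergence in mean and of almost sure convergence merge when the dimension $d$ grows. We show that they do not merge for the self-adaptive $(1,\lambda)$-ES with $\lambda\ge3$ and learning parameter $\tau=\theta/\sqrt d$, for any fixed $\theta>0$. As $d\to\infty$, the normalized rate of the $p$-th moment of the distance to the optimum tends to the bottom of the spectrum of an explicit Schrödinger operator. For $p\ne0$ this limit is strictly smaller than $p$ times the limiting almost sure rate. In large dimension, moments beyond a finite critical order diverge although almost every run converges. For a whole interval of orders $p$ we obtain the exact rate in every sufficiently large finite dimension. It does not depend on $p$ and equals the Cramér rate at which the step-size fails to grow on a *linear* function. For $\theta=1$ and $\lambda=3,4,5$ this interval covers both the mean distance and the mean fitness.

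**Keywords:** Evolution Strategy, self-adaptation, progress rate, convergence in mean, moment Lyapunov exponent

## 1. INTRODUCTION

The speed of an Evolution Strategy (ES) on the sphere function $f(x)=\|x\|^2$, $x\in\mathbb R^d$, can be read from the mean of $\|X_n\|$ or from a single run. Auger and Hansen [3] showed that the two readings differ. They considered the scale-invariant $(1,\lambda)$-ES, whose step-size is $\sigma^*\|X_n\|/d$. For this algorithm the classical progress rate governs convergence in mean, while the log-progress rate governs almost sure convergence. When $d\to\infty$ both tend to $\varphi(\sigma^*)$, where

$$\varphi(s)=cs-s^2/2$$

and $c=c_{1,\lambda}$ is the progress coefficient. The discrepancy thus appears to be an effect of small dimension. The same paper argues that the scale-invariant algorithm is a good model of self-adaptation, because the self-adapted ratio $\sigma_n/\|X_n\|$ becomes stationary.

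We ask whether these two observations can be combined: *does the discrepancy also vanish for the self-adaptive algorithm?* We compare the almost sure behavior of $-\frac dn\ln\|X_n\|$ with the moment rates

$$\gamma_d^-(p)=\liminf_{n\to\infty}-\frac dn\ln\mathbb E\|X_n\|^p,\qquad \gamma_d^+(p)=\limsup_{n\to\infty}-\frac dn\ln\mathbb E\|X_n\|^p .$$

The order $p=1$ is convergence in mean, and $p=2$ is the mean fitness. For $\lambda\ge3$ and $\tau=\theta/\sqrt d$ with $\theta$ fixed, the answer is no.

1. As $d\to\infty$, the almost sure rate tends to an explicit $\bar\varphi>0$ and $\gamma_d^\pm(p)$ tend to an explicit $\gamma(p)$ (Theorem 1). We have $\gamma(p)<p\bar\varphi$ for all $p\ne0$, and $\gamma(p)<0$ for large $p$ (Proposition 3).

2. For $p$ in an interval with non-empty interior and $d$ large enough, $\gamma_d^\pm(p)=d\,I(\tau)$ exactly. Here $I(\tau)$ is computed from one generation on a linear function (Theorem 2).

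For example, take $\lambda=5$ and $\tau=1/\sqrt d$. In the limit, the fitness of a single run decreases with normalized rate $0.94$, and the mean fitness with rate $0.32$.

**Earlier work.** Beyer [4, 5] derived the drift of the self-adapted step-size by approximate calculations and saw that step-size fluctuations reduce the progress. The drift in Eq. 4 below is his, written for the logarithm of the step-size. Auger [2] introduced the Markov chain analysis of this algorithm and proved almost sure log-linear behavior under sufficient conditions. Hansen [9] analyzed the drift of the log step-size on linear functions.

For other step-size rules, almost sure rates are studied in [8, 10, 13]. The closest rigorous statement on moments that we know is due to Gissler [8, Prop. 4.3]. For a derandomized rule in fixed dimension, he shows that step-size moments of sufficiently small order decay geometrically. We know of no earlier determination of the rate in mean of the self-adaptive ES.

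Outside evolutionary computation, $-\gamma(p)$ is called a moment Lyapunov exponent, and its description as a principal eigenvalue is classical [1]. So is the use of positive super- and subsolutions to bound such eigenvalues [12]. Phase transitions caused by trajectories escaping to infinity are known for simple diffusions [11].

Section 2 shows the mechanism on a toy sequence. Section 3 defines the algorithm and proves a bound valid in every dimension. Section 4 studies the limit rates and Section 5 proves convergence to them. Section 6 derives the exact finite-dimensional rate. Section 7 treats concrete parameter settings and Section 8 concludes.

## 2. AN INTRODUCTORY EXAMPLE

Consider an algorithm that stands still until a random time $T$ and then progresses at a constant normalized speed $\varphi_0>0$. For $0<\alpha<d$ let

$$\|X_n\|=\exp\left(-\varphi_0\,(n-T)_+/d\right),\qquad \mathbb P(T>t)=(1-\alpha/d)^t .$$

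**PROPOSITION 1.** *Almost surely $-\frac dn\ln\|X_n\|\to\varphi_0$. For $p>0$,*

$$\gamma_d^\pm(p)=\min\{p\varphi_0,\,-d\ln(1-\alpha/d)\}.$$

PROOF: The first claim holds because $T$ is finite. Further,

$$\mathbb E\|X_n\|^p=(1-\tfrac\alpha d)^n+\sum_{t=1}^n\tfrac\alpha d(1-\tfrac\alpha d)^{t-1}e^{-p\varphi_0(n-t)/d}.$$

The terms of the sum are geometric in $t$, so the two extreme terms determine the rate. □

When $p\varphi_0>\alpha$, the moment is carried by runs that have not yet started. Its rate is independent of $p$, and the gap to the almost sure rate survives $d\to\infty$. The reason is that standing still costs only $O(1/d)$ per step in log-probability. Self-adaptation with $\tau\propto1/\sqrt d$ turns out to have the same property.

## 3. STALLING IN FINITE DIMENSION

### 3.1 The self-adaptive algorithm

Fix $X_0\ne0$ and $\sigma_0>0$. In each generation the parent $(X_n,\sigma_n)$ creates the offspring

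$$\sigma_n^i=\sigma_ne^{\tau\xi^i},\qquad X_n^i=X_n+\sigma_n^iN^i,\qquad i=1,\dots,\lambda,$$

with independent $\xi^i\sim N(0,1)$ and $N^i\sim N(0,I_d)$. The offspring with the smallest norm becomes $(X_{n+1},\sigma_{n+1})$. A star marks the selected offspring.

Let $s_n=d\sigma_n/\|X_n\|$ be the normalized step-size. By isotropy we may rotate $X_n$ onto the first axis in each generation. Given $s_n=s$, the ratio $R^i=\|X_n^i\|/\|X_n\|$ then obeys

$$(R^i)^2=1+\frac{2s}dF^i,\qquad F^i=e^{\tau\xi^i}N_1^i+\frac s{2d}e^{2\tau\xi^i}\|N^i\|^2. \tag{1}$$

Selection minimizes $F^i$, and $s_{n+1}=s':=se^{\tau\xi^*}/R^*$. With

$$P_ph(s)=\mathbb E_s\left[(R^*)^p\,h(s')\right]$$

the Markov property gives

$$\mathbb E\|X_n\|^p=\|X_0\|^p\,(P_p^n1)(s_0). \tag{2}$$

From any $s>0$, one generation brings $(s',R^*)$ close to any point $(t,1)$, $t>0$, with positive probability. It suffices that all $N^i$ are close to $0$ and all $\tau\xi^i$ are close to $\ln(t/s)$.

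For $s=0$, minimizing $F^i$ is selection on a linear function. Let $\xi^\circ$ be the selected $\xi^i$ in this case and define

$$M_\tau(q)=\mathbb E\,e^{-q\tau\xi^\circ},\qquad I(\tau)=-\ln\min_{q\in\mathbb R}M_\tau(q). \tag{3}$$

The minimum exists because $\xi^\circ$ has all exponential moments and is unbounded in both directions. For given $\tau$, neither quantity depends on $d$.

### 3.2 A bound for every dimension

**PROPOSITION 2.** *For all $d\ge1$, $\lambda\ge2$, $\tau>0$ and $\varepsilon>0$,*

$$\liminf_{n\to\infty}\frac1n\ln\mathbb P\left(\max_{j\le n}\left|\ln\frac{\|X_j\|}{\|X_0\|}\right|\le\varepsilon\right)\ge-I(\tau).$$

*Consequently $\gamma_d^+(p)\le d\,I(\tau)$ for every $p\in\mathbb R$.*

PROOF: Let $\Sigma_L$ be the sum of $\tau\xi^\circ$ over a block of $L$ generations. The Cramér rate function of $\tau\xi^\circ$ is finite and continuous, and its value at $0$ is $I(\tau)$. Cramér's theorem [7, Thm. 2.2.3] therefore gives $\liminf_L\frac1L\ln\mathbb P(\Sigma_L<-1)\ge-I(\tau)$.

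Fix $L$. Call a block *good* if $\Sigma_L<-1$ and, in each of its generations,

- all $|\xi^i|$ and $\|N^i\|$ are at most $K$, and
- the two smallest values of $e^{\tau\xi^i}N^i_1$ differ by at least $1/K$.

For large $K$ a block is good with probability at least $\frac12\mathbb P(\Sigma_L<-1)$, independently of the past.

By Eq. 1 and induction over the block, there are $\bar s,C>0$ such that a good block started at $s\le\bar s$ has three properties. Selection agrees with selection on the linear function. The quantity $\ln\|X_j\|$ moves by at most $Cs$. The block ends with normalized step-size at most $se^{-1+Cs}\le s/2$.

With positive probability the first generation gives $s_1\le\min\{\bar s,\varepsilon/(4C)\}$ and $|\ln R^*|\le\varepsilon/2$. If the next $\lceil n/L\rceil$ blocks are good, $\ln\|X_j\|$ moves by at most $\varepsilon/2+2Cs_1\le\varepsilon$ up to time $n$. The limit inferior is thus at least $\frac1L\ln(\frac12\mathbb P(\Sigma_L<-1))$. Let $L\to\infty$. □

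## 4. THE LIMIT RATES

From now on $\lambda\ge3$ and $\theta>0$ are fixed and $\tau=\theta/\sqrt d$. Let $N_{1:\lambda}$ be the minimum of $\lambda$ independent standard normal variables, $\Phi$ the normal distribution function, and $\bar\Phi=1-\Phi$. Put $c=-\mathbb EN_{1:\lambda}$ and $a=\mathbb EN_{1:\lambda}^2-1$. Integration by parts gives

$$c=\lambda(\lambda-1)\!\int\Phi'^2\,\bar\Phi^{\lambda-2},\qquad a=-\lambda(\lambda-1)\!\int x\,\Phi'^2\,\bar\Phi^{\lambda-2}=\tfrac{\lambda(\lambda-1)(\lambda-2)}2\!\int\Phi'^3\,\bar\Phi^{\lambda-3}.$$

In particular $a>0$, as noted in [6].

Write $y=\ln s$ and $D=\frac d{dy}=s\frac d{ds}$. We will see that on the time scale $n/d$ the variable $y$ has variance $\theta^2$ per unit time and drift

$$b(s)=\theta^2(a-cs)+\varphi(s). \tag{4}$$

The corresponding stationary law is the probability measure $\nu=m\,dy$ with

$$m(s)\propto s^{2a}\exp\left(-2cs-\frac{(s-2c)^2}{2\theta^2}\right),\qquad Dm=\frac{2b}{\theta^2}\,m .$$

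We define

$$\mathcal A_ph=\tfrac{\theta^2}2D^2h+b\,Dh-p\varphi h,\qquad \mathcal E_p(h)=\int\left(\tfrac{\theta^2}2(Dh)^2+p\varphi h^2\right)d\nu,$$

and the two limit rates

$$\boxed{\ \bar\varphi=\int\varphi\,d\nu,\qquad \gamma(p)=\inf_{0\ne h\in C_c^\infty(0,\infty)}\frac{\mathcal E_p(h)}{\int h^2d\nu}\ .\ } \tag{5}$$

By a cut-off, polynomials and positive powers of $s$ may also be used as $h$. The substitution $\psi=\sqrt m\,h$ gives

$$\mathcal E_p(h)=\int\left(\tfrac{\theta^2}2(D\psi)^2+U_p\psi^2\right)dy,\qquad \sqrt m\,\mathcal A_ph=\tfrac{\theta^2}2D^2\psi-U_p\psi,$$

where

$$U_p=\frac{b^2}{2\theta^2}+\frac{Db}2+p\varphi .$$

So $\gamma(p)$ is the bottom of the spectrum of $-\frac{\theta^2}2D^2+U_p$ on $L^2(\mathbb R,dy)$. The potential $U_p$ is a quartic polynomial in $s=e^y$ with positive leading coefficient and constant term

$$\gamma_{\rm st}=\theta^2a^2/2 .$$

Hence the essential spectrum is $[\gamma_{\rm st},\infty)$, and $-\infty<\gamma(p)\le\gamma_{\rm st}$.

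We call $p$ a **stalling order** if, for some $\delta>0$,

$$\mathcal E_p(h)\ge\int(\gamma_{\rm st}+\delta s)\,h^2d\nu\qquad\text{for all }h\in C_c^\infty(0,\infty). \tag{6}$$

Then $\gamma(p)=\gamma_{\rm st}$. Since $\mathcal E_p$ is affine in $p$, the stalling orders form an interval.

For $h>0$ and $u=Dh/h$ we have $\mathcal A_ph/h=T_p[u]$, where

$$T_p[u]=\tfrac{\theta^2}2(Du+u^2)+bu-p\varphi .$$

Expanding the square yields

$$T_p[w-a]+\gamma_{\rm st}=\tfrac{\theta^2}2(Dw+w^2)+(w-a-p)\varphi-\theta^2cs\,(w-a). \tag{7}$$

**LEMMA 1.** *For smooth $u$ and $h\in C_c^\infty(0,\infty)$ we have $\mathcal E_p(h)\ge-\int T_p[u]\,h^2d\nu$. In particular, $p$ is a stalling order if for some smooth $w$ and $\delta>0$ the right-hand side of Eq. 7 is at most $-\delta s$.*

PROOF: Expand $\int(Dh-uh)^2m\,dy\ge0$ and integrate the term $-uD(h^2)m$ by parts. □

**LEMMA 2.** *Let $\beta=c-\frac1{4c}$ and $v=\operatorname{Var}N_{1:\lambda}$. Then $\beta>0$ and $\beta^2>a$. If $\lambda\ge4$, then $v<\frac12$.*

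PROOF: For $\lambda=3$ we have $c=3/(2\sqrt\pi)$ and $a=\sqrt3/(2\pi)$, so $\beta^2>0.30>a$. As $c$ increases with $\lambda$, $\beta$ is always positive. Since $a=c^2+v-1$, we have $\beta^2-a=\frac12-v+\frac1{16c^2}$. For $\lambda=4$ we have $c=6\pi^{-3/2}\arctan\sqrt2$ and $a=\sqrt3/\pi$, so $v=0.4917\ldots$ It remains to show that $v$ does not increase with $\lambda$.

For standard normal $Z$ we have $(\ln(\Phi'/\Phi))''(x)=-\operatorname{Var}(Z\mid Z<x)<0$. Thus $\Phi'/\Phi$ is log-concave, and so is its tail integral $-\ln\Phi$. The increasing function $H=-\ln(-\ln\Phi)$ is therefore convex. The maximum of $\lambda$ normal variables has the law of $H^{-1}(G+\ln\lambda)$, with $G$ standard Gumbel. With an independent copy $G'$,

$$2v=\mathbb E\left(H^{-1}(G+\ln\lambda)-H^{-1}(G'+\ln\lambda)\right)^2 .$$

This is non-increasing in $\lambda$, because $H^{-1}$ is increasing and concave. □

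**PROPOSITION 3.** *Let $\lambda\ge3$ and $\theta>0$.*

1. *Put $p_0=2\beta c-a+\theta^2\beta(2c-\beta)>0$. Every $p$ with $(p-p_0)^2<8\theta^2c\beta(\beta^2-a)$ is a stalling order.*

2. *The function $\gamma$ is concave, $\gamma(p)<p\bar\varphi$ for all $p\neq0$, and $\gamma(p)=p\bar\varphi+O(p^2)$ as $p\to0$. Moreover $\bar\varphi>0$.*

3. *There is a finite $p^*>p_0$ such that $\gamma>0$ on $(0,p^*)$ and $\gamma<0$ on $(p^*,\infty)$. If $\lambda\ge4$, then $p^*>1$.*

PROOF: 1. We have $p_0>2\beta c-a>\beta^2-a>0$. Take $w=\beta s$ and use $4c^2-1=4c\beta$. The right-hand side of Eq. 7, divided by $s$, becomes

$$-\tfrac\beta2(s-2c)^2+\tfrac{p-p_0}2(s-2c)-\theta^2c(\beta^2-a)\ \le\ \frac{(p-p_0)^2}{8\beta}-\theta^2c(\beta^2-a).$$

Lemma 1 applies.

2. As an infimum of affine functions, $\gamma$ is concave. For $h=1-t(\varphi-\bar\varphi)$ the quotient in Eq. 5 equals $p\bar\varphi-2pt\operatorname{Var}_\nu(\varphi)+O(t^2)$. This gives the strict inequality. Taking $p=p_0$ shows $\bar\varphi>\gamma_{\rm st}/p_0>0$.

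For $p=0$ the Schrödinger operator has the positive eigenfunction $\sqrt m$ with eigenvalue $0<\gamma_{\rm st}$. This eigenvalue is the lowest one, and it is simple and isolated. Hence $\operatorname{Var}_\nu(h)\le C\mathcal E_0(h)$. Let $\int h^2d\nu=1$ and $\bar h=\int h\,d\nu$. Since $\varphi^2\le CU_0+C'$, we also have $\int\varphi^2h^2d\nu\le C(1+\mathcal E_0(h))$. By Cauchy–Schwarz,

$$\left|\int(\varphi-\bar\varphi)h^2d\nu\right|=\left|\int(\varphi-\bar\varphi)(h+\bar h)(h-\bar h)\,d\nu\right|\le C\left(\mathcal E_0(h)^{1/2}+\mathcal E_0(h)\right).$$

For small $|p|$ it follows that $\mathcal E_p(h)\ge p\bar\varphi+\frac12\mathcal E_0(h)-C|p|\mathcal E_0(h)^{1/2}\ge p\bar\varphi-C'p^2$.

3. A fixed $h$ supported in $(2c,\infty)$, where $\varphi<0$, shows that $\gamma(p)\to-\infty$ as $p\to\infty$. Together with $\gamma(0)=0$, $\gamma(p_0)>0$ and concavity, this gives $p^*$. For $\lambda\ge4$ we have $p_0>2\beta c-a=c^2+\frac12-v>c^2>1$. □

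## 5. ASYMPTOTIC ESTIMATION OF THE MOMENTS

Because $n\to\infty$ is taken before $d\to\infty$, a diffusion limit on finite time intervals is not enough. We need one-step inequalities that hold for all $s\in(0,\infty)$. In this section constants never depend on $d$ or $s$, and $d$ is assumed large enough.

### 5.1 One generation

Put $e^{\zeta_i}=\|N^i\|/\sqrt d$, $V_i=e^{-\zeta_i}N^i_1$ and $\eta_i=\tau\xi^i+\zeta_i$. The variables $\xi^i,\zeta_i,V_i$ are independent, and Eq. 1 becomes

$$F^i=e^{\eta_i}V_i+\tfrac s2e^{2\eta_i},\qquad (R^i)^2=1+\frac{(se^{\eta_i}+V_i)^2-V_i^2}d\ \ge\ 1-\frac{V_i^2}d. \tag{8}$$

We use the following standard facts, for each fixed $j\ge1$.

- The variables $\sqrt d\,\zeta_i$, $\sqrt d\,\eta_i$, $e^{|\zeta_i|}$, $e^{|\eta_i|}$ and $V_i$ are bounded in $L^j$.
- The variable $1-V_i^2/d$ has the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, and its inverse is bounded in $L^j$. Hence $1/R^*$ is bounded in $L^j$ uniformly in $s$.
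- The density $f_d(x)\propto(1-x^2/d)_+^{(d-3)/2}$ of $V_i$ tends to $\Phi'$. The functions $f_d$, $|f_d'|$ and $|f_d''|$ are at most $C(1+x^2)e^{-x^2/4}$.

**LEMMA 3.** *Fix $S,A>0$ and $j\ge1$, and put $\rho(q)=\theta^2(q^2/2-aq)$. Uniformly in $0\le s\le S$ and $|q|\le A$, as $d\to\infty$,*

$$M_\tau(q)=1+\frac{\rho(q)+o(1)}d,\qquad \mathbb E_se^{-q\tau\xi^*}=M_\tau(q)+\frac sd\left(\theta^2cq+o(1)\right), \tag{9}$$

$$\mathbb E_s\ln R^*=-\frac{\varphi(s)+s\,o(1)}d,\qquad \|\ln R^*\|_{L^j}\le\frac{Cs}d,\qquad \|R^*\|_{L^j}\le C. \tag{10}$$

PROOF: Let $G_d(x)=\mathbb P(V_1>x)$. Given all $\xi^i$ and $\zeta_i$, the first offspring is selected with probability

$$W(\eta,s)=\int f_d(x)\prod_{i\ge2}G_d\left(xe^{\eta_1-\eta_i}+\tfrac s2\left(e^{2\eta_1-\eta_i}-e^{\eta_i}\right)\right)dx .$$

The derivatives of $W$ up to order three are bounded by $Ce^{C\|\eta\|}$. Further, $W(0,s)=1/\lambda$ and

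$$\lambda\,\partial_{\eta_1}W(0,s)=-\lambda(\lambda-1)\int(x+s)f_d^2\,G_d^{\lambda-2}\,dx=a_d-c_ds,$$

where $a_d\to a$ and $c_d\to c$ by dominated convergence. By symmetry,

$$\mathbb E_se^{-q\tau\xi^*}-1=\lambda\,\mathbb E\left[(e^{-q\tau\xi^1}-1)\,W(\eta,s)\right].$$

Expand the first factor to second order in $\tau\xi^1$ and the second factor to first order in $\eta$. We have $\mathbb E\xi^1=0$ and $\mathbb E\xi^1\eta_i=\tau1_{\{i=1\}}$. At $s=0$ the result is $\tau^2(q^2/2-a_dq)+O(d^{-3/2})$.

Now apply the same expansion to $\partial_sW$, which vanishes at $\eta=0$. It gives $\partial_s\mathbb E_se^{-q\tau\xi^*}=\tau^2c_dq+O(d^{-3/2})$. Integration in $s$ proves Eq. 9.

By Eq. 8, $F^*=\min_iF^i$ is bounded in every $L^j$, and $\mathbb E_sF^*=\mathbb E\min_iV_i+s/2+o(1)=-c+s/2+o(1)$. Put $t=2sF^*/d$, so that $(R^*)^2=1+t$. Eq. 10 follows from $t/(1+t)\le\ln(1+t)\le t$ and the bound on $1/R^*$. □

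**LEMMA 4.** *Fix $p$, $S$ and $A$. The following holds uniformly in $0<s\le S$.*

1. *If $|D^jh(se^z)|\le Be^{A|z|}$ for all $z\in\mathbb R$ and $j=0,\dots,3$, then*
$$P_ph(s)=h(s)+\tfrac1d\mathcal A_ph(s)+B\,o(1/d),$$
*where the term $o(1/d)$ is uniform in $h$ and $B$.*

2. *For $h(s)=s^{-q}$, uniformly in $|q|\le A$,*
$$P_ph=M_\tau(q)\,h+\tfrac1d\left(\mathcal A_ph-\rho(q)h\right)+s^{1-q}\,o(1/d).$$

PROOF: Eq. 9 with $q=\pm1$ gives $d\,\mathbb E_s\tau\xi^*=\theta^2(a-cs)+o(1)$ and $d\,\mathbb E_s(\tau\xi^*)^2=\theta^2+o(1)$. Put $\Delta=\tau\xi^*-\ln R^*$. With Eq. 10 we get $d\,\mathbb E_s\Delta=b(s)+o(1)$ and $d\,\mathbb E_s\Delta^2=\theta^2+o(1)$. By Taylor's formula and Hölder's inequality,

$$(R^*)^ph(se^\Delta)=h+p\,h\ln R^*+\Delta\,Dh+\tfrac12\Delta^2D^2h$$

up to a remainder of $L^1$ norm $O(Bd^{-3/2})$. This proves the first claim.

For the second claim, Eq. 10 and Hölder's inequality give

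$$\frac{P_ph}h=\mathbb E_s\left[e^{-q\tau\xi^*}(R^*)^{p+q}\right]=\mathbb E_se^{-q\tau\xi^*}+(p+q)\,\mathbb E_s\ln R^*+O(sd^{-3/2}).$$

Insert Lemma 3 and compare with $\mathcal A_ph/h=\rho(q)+\theta^2cqs-(p+q)\varphi$. □

The next lemma covers large step-sizes, including those of order $\sqrt d$ and beyond, where the expansion fails.

**LEMMA 5.** *Fix $p$ and $K$, and positive $C_1,C_2,S_1,A$. There are $S$ and $d_0$ with the following property. Let $\ell\in[|p|+1,|p|+3]$, let $h=C_1s^\ell$ on $[S_1,\infty)$, and let $0\le h\le C_2s^{-A}$ on $(0,S_1)$. Then $P_ph\le(1-K/d)h$ on $[S,\infty)$ for all $d\ge d_0$.*

PROOF: With $r=\ell-p\ge1$, Cauchy–Schwarz gives

$$s^{-\ell}P_p(s^\ell)=\mathbb E_s\left[e^{\ell\tau\xi^*}(R^*)^{-r}\right]\le\left(\mathbb E_se^{2\ell\tau\xi^*}\right)^{1/2}\left(\mathbb E_s(R^*)^{-2r}\right)^{1/2}.$$

*The first factor.* Let $t=2\ell$ and let $H(x)=\mathbb P(R^1>x)^{\lambda-1}$, a non-increasing function. Then $\mathbb E_se^{t\tau\xi^*}=\lambda\mathbb E[e^{t\tau\xi^1}H(R^1)]$. By a Gaussian shift, the weight $e^{t\tau\xi^1}$ may be replaced by $e^{t^2\tau^2/2}$ if $N^1$ is multiplied by $\kappa=e^{t\tau^2}\ge1$.

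Undoing this multiplication in the coordinates $2,\dots,d$ decreases $R^1$, so it can only increase $H(R^1)$. The density of $\kappa N_1^1$ with respect to the standard normal law is at most $\exp(t\tau^2x^2)$. Hence, for every $s$,

$$\mathbb E_se^{t\tau\xi^*}\le e^{t^2\tau^2/2}\,\mathbb E_se^{t\tau^2(N_1^*)^2}\le e^{t^2\tau^2/2}(1-2t\tau^2)^{-\lambda/2}\le1+C/d .$$

The constant $C$ does not depend on $S$.

*The second factor.* For $s\ge S$, Eq. 8 gives $(R^*)^2\ge1+Y/d$ with

$$Y=\min_i\left[(Se^{\eta_i}+V_i)_+^2-V_i^2\right].$$

Both $Y$ and $(1+Y/d)^{-1}$ are bounded in every $L^j$. Therefore $\mathbb E_s(R^*)^{-2r}\le1-r\,\mathbb EY/d+O(d^{-2})$ uniformly in $s\ge S$. As $d\to\infty$, $\mathbb EY$ tends to $\mathbb E\min_i[(S+Z_i)_+^2-Z_i^2]$, with independent standard normal $Z_i$. This limit tends to infinity with $S$. For large $S$ and then large $d$ we obtain $P_p(s^\ell)\le(1-(K+1)/d)s^\ell$ on $[S,\infty)$.

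*Jumps below $S_1$.* It remains to bound $\mathbb E_s[(R^*)^p(s')^{-A};\,s'<S_1]$. We may assume $s\ge\max\{1,4S_1\}$. The triangle inequality gives

$$R^*\le1+se^{\eta_*}/\sqrt d,\qquad 1/s'\le e^{-\tau\xi^*}/s+e^{\zeta_*}/\sqrt d .$$

Thus $s^{-\ell}(R^*)^p(s')^{-A}$ is bounded in $L^2$. The event $s'<S_1$ requires $e^{-\tau\xi^*}>2$ or $e^{\zeta_*}>\sqrt d/(2S_1)$, which has probability $O(d^{-4})$. The contribution is therefore $O(d^{-2})s^\ell$. □

### 5.2 All generations

**LEMMA 6.** *Let $\mu=\gamma_{\rm st}-\theta^2k^2/2$ with $k\ge0$. Assume one of the following:*

- *$\mu<\gamma(p)$ and $\delta=0$;*
- *$k=0$, $\delta>0$, and Eq. 6 holds with $2\delta$ in place of $\delta$.*

*Then there is a smooth $g:[0,\infty)\to(0,\infty)$ with $g(0)=1$ such that $h=s^{k-a}g$ satisfies $\mathcal A_ph\le-(\mu+\delta s)h$ and is a constant multiple of $s^{|p|+2}$ for large $s$.*

PROOF: The equation $\frac{\theta^2}2D^2\psi=(U_p-\mu-\delta s)\psi$ has a regular singular point at $s=0$ with exponents $\pm k$. Let $\psi=s^k(1+\alpha_1s+\cdots)$ be its Frobenius solution. The series converges everywhere.

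We claim that $\psi$ is positive and unbounded. Otherwise, set $\psi$ to zero after its first positive root, if it has one. The resulting function is bounded. Let $\chi_L$ be piecewise linear in $y$, equal to $1$ on $[-L,L]$ and to $0$ outside $[-2L,2L]$. Integration by parts gives

$$\int\left(\tfrac{\theta^2}2\left(D(\chi_L\psi)\right)^2+(U_p-\mu-\delta s)\chi_L^2\psi^2\right)dy=\tfrac{\theta^2}2\int(D\chi_L)^2\psi^2dy=O(1/L).$$

By assumption the left-hand side is at least $(\gamma(p)-\mu)\int\chi_L^2\psi^2dy$ in the first case and $\delta\int s\chi_L^2\psi^2dy$ in the second. This is a contradiction for large $L$.

For large $s$ the function $\psi$ is convex in $y$ and unbounded, so eventually $D\psi>0$. The logarithmic derivative $u=D\psi/\psi-b/\theta^2$ of $\psi/\sqrt m$ therefore tends to $+\infty$. It satisfies $T_p[u]=-\mu-\delta s$.

Let $\ell=|p|+2$. Then $T_p[\ell]=-(\ell-p)s^2/2+O(s)$ for large $s$. On some half-line we thus have both $u\ge\ell$ and $T_p[\ell]\le-\mu-\delta s$. Let $\chi$ increase smoothly from $0$ to $1$ within this half-line, and put $\tilde u=(1-\chi)u+\chi\ell$. By convexity of the square,

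$$T_p[\tilde u]\le(1-\chi)T_p[u]+\chi T_p[\ell]+\tfrac{\theta^2}2(\ell-u)D\chi\le-\mu-\delta s .$$

Take $h=\exp\int\tilde u\,dy$, suitably normalized. □

**THEOREM 1.** *Let $\lambda\ge3$, $\theta>0$, $\tau=\theta/\sqrt d$, $p\in\mathbb R$ and $\varepsilon>0$. There is $d_0$ such that for all $d\ge d_0$, $X_0\ne0$ and $\sigma_0>0$:*

1. *$\gamma(p)-\varepsilon\le\gamma_d^-(p)\le\gamma_d^+(p)\le\gamma(p)+\varepsilon$.*

2. *Almost surely, all limit points of $-\frac dn\ln\|X_n\|$ lie in $[\bar\varphi-\varepsilon,\bar\varphi+\varepsilon]$.*

PROOF: *Lower bound on $\gamma_d^-$.* Let $\mu''<\mu'<\mu<\gamma(p)$, and let $h_1$ be given by Lemma 6 for $\mu$. Since $h_1$ may vanish at $0$, we add a correction. Let $h_0>0$ be smooth, equal to $s^{-a}$ on $(0,1]$ and to $s^{|p|+2}$ on $[2,\infty)$. The ratio $\mathcal A_ph_0/h_0$ tends to $-\gamma_{\rm st}<-\mu$ at $0$ and to $-\infty$ at infinity. Hence $\mathcal A_ph_0\le-\mu'h_0$ outside a compact set. For small $t>0$ the function $h=h_1+th_0$ then satisfies $\mathcal A_ph\le-\mu'h$ everywhere.

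We have $\inf h>0$ and $|D^jh|\le Ch$ for $j\le3$. In particular $h(se^z)\le e^{C|z|}h(s)$. Lemma 5 gives $P_ph\le(1-\mu''/d)h$ on some $[S,\infty)$. Lemma 4 with $B=Ch(s)$ gives the same inequality on $(0,S]$. By Eq. 2,

$$\mathbb E\|X_n\|^p\le\|X_0\|^p\,\frac{h(s_0)}{\inf h}\left(1-\frac{\mu''}d\right)^n,$$

so that $\gamma_d^-(p)\ge\mu''$.

*Upper bound on $\gamma_d^+$.* Let $\mu>\gamma(p)$. By Eq. 5 there is a compact interval $J\subset(0,\infty)$ on which the first Dirichlet eigenvalue $\mu_J$ of $-\mathcal A_p$ is less than $\mu$. Its eigenfunction $h_J$ is positive inside $J$ and has non-zero derivative at both ends. For $h=h_J+th_J^2$,

$$\mathcal A_ph+\mu h=(\mu-\mu_J)h_J+t\left(\theta^2(Dh_J)^2+(\mu-2\mu_J+p\varphi)h_J^2\right).$$

For small $t>0$ this is strictly positive on all of $J$. Extend $h$ to a function in $C_c^\infty(0,\infty)$ that is non-positive outside $J$.

By Lemma 4, $P_ph_+\ge P_ph\ge(1-\mu/d)h$ on $J$ for large $d$. Hence $P_ph_+\ge(1-\mu/d)h_+$ everywhere, and

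$$P_p^n1(s_0)\ge(\max h)^{-1}(1-\mu/d)^{n-1}P_ph_+(s_0).$$

The last factor is positive by Section 3.1. Thus $\gamma_d^+(p)\le-d\ln(1-\mu/d)$, which tends to $\mu$.

*Almost sure rate.* For any real $p$ and $\mu<\gamma_d^-(p)$, Markov's inequality and the Borel–Cantelli lemma give, almost surely, $\|X_n\|^p\le n^2e^{-n\mu/d}$ for all large $n$. Apply this to $p>0$ and to $-p$. All limit points of $-\frac dn\ln\|X_n\|$ then lie between $\gamma_d^-(p)/p$ and $-\gamma_d^-(-p)/p$. By Proposition 3 we can choose $p$ so small that $\gamma(p)/p$ and $-\gamma(-p)/p$ are within $\varepsilon/2$ of $\bar\varphi$. The first part, applied with $\varepsilon p/2$, completes the proof. □

Theorem 1 and Proposition 3 answer the question of Section 1.

**COROLLARY 1.** *Let $\lambda\ge3$, $\theta>0$ and $\tau=\theta/\sqrt d$. As $d\to\infty$, the difference between the normalized almost sure rate and the normalized rate in mean tends to $\bar\varphi-\gamma(1)>0$. For each $p>p^*$ and all large $d$, $X_n\to0$ almost surely at a geometric rate while $\mathbb E\|X_n\|^p\to\infty$ at a geometric rate.*

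## 6. EXACT RATES IN FINITE DIMENSION

For stalling orders, the bound of Proposition 2 is attained without any error term in $d$.

**THEOREM 2.** *Let $\lambda\ge3$, $\theta>0$ and $\tau=\theta/\sqrt d$, and let $p$ be a stalling order. There is $d_0$ such that for all $d\ge d_0$, $X_0\ne0$ and $\sigma_0>0$,*

$$\boxed{\ \lim_{n\to\infty}\left(\mathbb E\|X_n\|^p\right)^{1/n}=\min_{q\in\mathbb R}\mathbb E\,e^{-q\tau\xi^\circ}=e^{-I(\tau)} .\ } \tag{11}$$

*Moreover $d\,I(\theta/\sqrt d)\to\theta^2a^2/2$ as $d\to\infty$.*

PROOF: The functions $M_\tau$ are convex, and $d(M_\tau-1)\to\rho$ locally uniformly by Eq. 9. The limit has its unique minimum at $q=a$, with $\rho(a)=-\gamma_{\rm st}$. So the minimizer $q=q_d$ of $M_\tau$ tends to $a$, and $d\,I(\tau)\to\gamma_{\rm st}$.

Take $g$ and $\delta>0$ from Lemma 6 with $k=0$, and put $h=s^{-q}g$. For large $d$ we have $q>0$ and $|q-a|\le1$, so $\inf h>0$. By Eq. 2 and Proposition 2 it suffices to prove

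$$P_ph\le M_\tau(q)\,h\qquad\text{on }(0,\infty). \tag{12}$$

Lemma 5 with $K=\gamma_{\rm st}+1$ gives Eq. 12 on $[S,\infty)$, for some $S$ independent of $d$.

On $(0,S]$ there is no margin at $s=0$, so every error must be proportional to $s$. Write $h=s^{-q}+\tilde h$ with $\tilde h=s^{-q}(g-1)$. Since $g(0)=1$, the function $\tilde h$ satisfies the hypothesis of Lemma 4(1) with $B=Cs^{1-q}$. Using also the first formula of Eq. 9, we get

$$P_p\tilde h=M_\tau(q)\tilde h+\tfrac1d\left(\mathcal A_p\tilde h-\rho(q)\tilde h\right)+s^{1-q}o(1/d).$$

Add Lemma 4(2) and divide by $h$. As $g$ is bounded below on $[0,S]$,

$$\frac{P_ph}h=M_\tau(q)+\frac{T_p[w-q]-\rho(q)+s\,o(1)}d,\qquad w=\frac{Dg}g=O(s).$$

A direct computation gives

$$T_p[w-q]-\rho(q)=T_p[w-a]+\gamma_{\rm st}+(a-q)\left(\theta^2w+\varphi-\theta^2cs\right).$$

By Lemma 6 the right-hand side is at most $-\delta s+C|a-q|s$ on $(0,S]$. Since $q\to a$, Eq. 12 holds for large $d$. □

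By Proposition 3, positive stalling orders exist for every $\lambda\ge3$ and $\theta>0$. Markov's inequality and Proposition 2 therefore give the following.

**COROLLARY 2.** *For $\lambda\ge3$, $\theta>0$, $\tau=\theta/\sqrt d$, all large $d$ and every $0<r<\|X_0\|$,*

$$\lim_{n\to\infty}\tfrac1n\ln\mathbb P(\|X_n\|>r)=-I(\tau).$$

## 7. PRACTICAL RELEVANCE

The orders used in practice are $p=1$ and $p=2$. We first consider the common setting $\tau=1/\sqrt d$ with small populations, including the value $\lambda=5$ simulated in [3].

**PROPOSITION 4.** *For $\theta=1$ and $\lambda\in\{3,4,5\}$, every $p\in[1,2]$ is a stalling order.*

PROOF: It suffices to treat $p=1$ and $p=2$. Put $a_p=a+p$, $x=pc/a_p$ and $w=\frac{4a_ps}{3(2+s)}$. For $\theta=1$ the right-hand side of Eq. 7 equals

$$\frac{a_p\,s}{6(2+s)^2}\left[(8-24x)+\left(\tfrac{16}3a_p+12-24x\right)s+(4-6x)s^2-s^3\right].$$

The values of $c$ and $a$ are listed in Table 1.

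- For $p=1$ we have $x\ge0.645$ and $a_p\le1.81$. The bracket is at most $-7.48+6.18s+0.13s^2-s^3$, whose maximum on $s\ge0$ is below $-1.2$.
- For $p=2$ we have $x\ge0.74$ and $a_p\le2.81$. The bracket is at most $-9.76+9.23s-0.44s^2-s^3$, whose maximum on $s\ge0$ is below $-0.2$.

In both cases the bracket divided by $(2+s)^2$ is bounded above by a negative constant. Lemma 1 applies. □

For $\theta=1$ the measure $\nu$ is a chi distribution with $2a$ degrees of freedom, so that

$$\bar\varphi=\sqrt2\,c\,\frac{\Gamma(a+\frac12)}{\Gamma(a)}-a .$$

| $\lambda$ | $c$ | $a$ | distance, almost surely: $\bar\varphi$ | fitness, almost surely: $2\bar\varphi$ | mean distance and mean fitness: $a^2/2$ |
|---|---|---|---|---|---|
| 3 | 0.8463 | 0.2757 | 0.161 | 0.32 | 0.038 |
| 4 | 1.0294 | 0.5513 | 0.327 | 0.65 | 0.152 |
| 5 | 1.1630 | 0.8000 | 0.468 | 0.94 | 0.320 |

**Table 1:** Normalized rates as $d\to\infty$ for $\tau=1/\sqrt d$. By Theorem 2, the mean distance and the mean fitness have exactly the same rate in every sufficiently large dimension.

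One might hope to remove the discrepancy by reducing the learning parameter, and with it the step-size fluctuations. In relative terms this fails.

**PROPOSITION 5.** *Let $\lambda\ge3$ and $p>0$. As $\theta\to0$,*

$$\frac{\bar\varphi}{\theta^2}\to2c^2-a,\qquad \frac{\gamma(p)}{\theta^2}\to\min\left\{\frac{a^2}2,\ p(2c^2-a)-\frac{p^2}2\right\},\qquad p^*\to2(2c^2-a).$$

*If $(a+p)^2<4c^2p$, then $p$ is a stalling order for all small $\theta$.*

PROOF: For $t\ge0$ let $\bar s_t$ be the mean of $s$ under the normalized measure $s^{2t}\nu$. The formula for $m$ shows that $\bar s_t\to2c$ as $\theta\to0$. From $\int b\,d\nu=0$ we get $\bar\varphi=\theta^2(c\bar s_0-a)$, which gives the first limit.

For $h=s^p$ we have $\mathcal A_ph=\theta^2(p^2/2+pa-pcs)h$ and $\mathcal E_p(h)=-\int h\,\mathcal A_ph\,d\nu$. Hence $\gamma(p)\le\theta^2(pc\bar s_p-pa-p^2/2)$. Together with $\gamma(p)\le\gamma_{\rm st}$, this is the upper bound for the second limit.

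For the lower bound choose $w$ smooth on $[0,\infty)$ and constant for large $s$. Require that $w(0)=0$, $w'(2c)=0$, and that $w-a-p$ has the sign of $s-2c$. The right-hand side of Eq. 7 is then

$$s\,(w-a-p)(c-s/2)+\theta^2G(s),$$

where $G$ does not depend on $\theta$, $|G(s)|\le Cs$, and $G(2c)=(a+p)^2/2-2c^2p$.

The product $(w-a-p)(c-s/2)$ is negative on $[0,\infty)\setminus\{2c\}$ and tends to $-\infty$. Outside any fixed neighborhood of $2c$, the whole expression is therefore at most $-\delta s$ for some $\delta>0$ and all small $\theta$. Inside the neighborhood it is at most $\theta^2G(s)$. Lemma 1 gives

$$\liminf_{\theta\to0}\gamma(p)/\theta^2\ge a^2/2-\max\{0,G(2c)\},$$

which is the claimed minimum. If $G(2c)<0$, Lemma 1 also shows that $p$ is a stalling order for small $\theta$. The limit of $p^*$ follows from the sign change of the limit function. □

For $\lambda=3$ and small $\theta$, the mean distance thus decreases about thirty times more slowly than the distance in a single run. For $\lambda=3,4,5$ the limits of $p^*$ are $2.31$, $3.14$ and $3.81$. With these population sizes, small $\theta$ and large $d$, the mean fitness tends to zero while the variance of the fitness grows geometrically.

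## 8. SUMMARY AND CONCLUSION

We have determined the high-dimensional limit of the convergence rate of every moment of the self-adaptive $(1,\lambda)$-ES on the sphere, for $\lambda\ge3$ and $\tau=\theta/\sqrt d$. The limit $\gamma(p)$ is strictly below $p\bar\varphi$ for all $p\ne0$. For stalling orders it is constant in $p$, and Eq. 11 then gives the exact rate in all large finite dimensions. Beyond the order $p^*$ it is negative.

Three remarks are in order.

- The case made in [3] for measuring progress on a logarithmic scale is not limited to small dimensions. Under self-adaptation the almost sure rate depends only on the stationary law of the normalized step-size. The moments also depend on how long its excursions last, which the scale-invariant model cannot represent.

- For $\lambda\ge4$ and large $d$ the algorithm does converge in mean, since $p^*>1$. At order one, what persists is the difference between the rates. Divergence despite almost sure convergence reappears at higher orders.

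- The dimension thresholds $d_0$ are not explicit. Outside the stalling orders we show that $\gamma_d^-$ and $\gamma_d^+$ have a common limit, but not that they coincide for fixed $d$. We have not treated $\lambda=2$ beyond Proposition 2, nor recombination or cumulative step-size adaptation.

## 9. REFERENCES

[1] L. Arnold. A formula connecting sample and moment stability of linear stochastic systems. *SIAM Journal on Applied Mathematics*, 44(4):793–802, 1984.

[2] A. Auger. Convergence results for the (1,λ)-SA-ES using the theory of φ-irreducible Markov chains. *Theoretical Computer Science*, 334(1–3):35–69, 2005.

[3] A. Auger and N. Hansen. Reconsidering the progress rate theory for evolution strategies in finite dimensions. In *Proceedings of GECCO 2006*. ACM, 2006.

[4] H.-G. Beyer. Toward a theory of evolution strategies: Self-adaptation. *Evolutionary Computation*, 3(3):311–347, 1995.

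[5] H.-G. Beyer. *The Theory of Evolution Strategies*. Springer, 2001.

[6] A. Chotard, A. Auger, and N. Hansen. Cumulative step-size adaptation on linear functions. arXiv:1212.0139, 2012.

[7] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[8] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[9] N. Hansen. An analysis of mutative σ-self-adaptation on linear fitness functions. *Evolutionary Computation*, 14(3):255–275, 2006.

[10] D. Morinaga, K. Fukuchi, J. Sakuma, and Y. Akimoto. Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467, 2022.

[11] P. Tsobgni Nyawo and H. Touchette. A minimal model of dynamical phase transition. *Europhysics Letters*, 116:50009, 2016.

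[12] R. G. Pinsky. *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.

[13] C. Touré, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847, 2021.
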